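# A Short Proof of Near-Optimal Learned Bloom Filter Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned Bloom filter (LBF) uses a model's score to decide how many hash functions to spend on an item. A recent manuscript states that the thresholds and hash counts of an LBF can be chosen so that the false positive rate is within a factor $2+\epsilon$ of the optimum, and that one backup filter is enough. We give a short proof. One application of Jensen's inequality handles any number of backup filters, and taking minima on a grid handles the thresholds. The printed theorem needs three corrections, each of which we justify by a counterexample. We also obtain its deterministic additive guarantee, measured against the true optimum, with additive term zero.

## 1. Introduction

The Bloom filter (BF) (Bloom, 1970) answers membership queries in little space, at the price of occasional false positives. The learned Bloom filter (Kraska et al., 2018; Mitzenmacher, 2018) lowers this price by consulting a model first. Its designer must cut the range of the model's scores into regions and give each region a number of hash functions.

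The manuscript *On Optimal Learned Bloom Filter Design* (Anonymous, n.d.), which we call the source, optimizes both choices. Its main result, Theorem 3.6, asserts a ratio of $2+\epsilon$ for one strategy and an additive guarantee for two others. Its Theorem 4.1 shows that several backup filters do not lower the relaxed optimum.

We replace each of the long steps behind these results.

| Step | Source | This paper |
|---|---|---|
| Relaxed optimum, one or many filters | Three Lagrangian computations | One use of Jensen's inequality |
| Discretizing the thresholds | Derivative bounds and a lower bound on the divergence | The minimum of a step function on each segment |
| Load after random rounding | A moment generating function bound | Markov's inequality on $[0,1]$ |

The proof of $(2+\epsilon)$-optimality consists of the short Appendices A, B, D and E and one line of Appendix F. It uses no result of the source.

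The printed theorem cannot be proved word for word, for three reasons established in Appendix H.

1. **The prescribed hash counts can be negative.** We prove the ratio $2+\epsilon$ for rounding down whenever its output is a filter. Our deterministic strategy needs no such condition.
2. **The threshold scan can discard the optimum.** We use a different scan, also linear in the number of segments. Our guarantee also covers the exact grid optimum that the source intends to compute. We do not recover the running time claimed for the faulty scan.
3. **The additive bound fails for the actual false positive rate** when the benchmark is the relaxed optimum. For random rounding, we prove it for the nominal rate that the source analyzes. For the actual rate, a modified dynamic program meets the bound against the true optimum, with no additive term.

Section 2 gives background. Sections 3 and 4 treat one and several backup filters, and Section 5 concludes. The theorems carry the numbers of their counterparts in the source, and all proofs are in the Appendix.

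## 2. Technical Preliminaries and Related Work

### 2.1. Standard Bloom Filter

Suppose that $n$ items are stored in $m>1$ bits with an average of $L$ hash functions each. We call $L$ the *load*. A given bit is set with probability
$$\beta(L)=1-(1-1/m)^{nL}=1-2^{-L/C},\qquad C=C(m)\triangleq\frac{\ln 2}{-n\ln(1-1/m)}.$$
The source passes to the large-$m$ convention $C=(m/n)\ln2$. Unless stated otherwise, our results hold for either definition of $C$. As in the source, a nonmember tested with $k$ hash functions is modeled as passing with probability $\beta^k$. We write $\log$ for $\log_2$ and set $0^0=1$.

We use the classical fact that a half-full filter is best (Broder & Mitzenmacher, 2004), in the following form.

**Lemma 2.1.** *For $L>0$ we have $L\log(1/\beta(L))\le C$. Moreover, $C(m)/m$ is nondecreasing in $m$.*

### 2.2. Learned Bloom Filter

An oracle gives each item a score in $[0,1)$. The item is inserted into the backup filter, or tested against it, with the number of hash functions assigned to its score region. A count of zero means that the item is accepted outright.

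*Table 1. Major notations.*

| Symbol | Meaning |
|---|---|
| $P,Q$ | score distributions of members and nonmembers |
| $r$ | maximum number of regions |
| $p_j,q_j,k_j$ | $P$-mass, $Q$-mass and hash count of region $j$ |
| $D(\tau)$ | KL divergence $\sum_jp_j\log(p_j/q_j)$ at thresholds $\tau$ |
| $\Phi$ | false positive rate (FPR) |
| $\delta_1,\delta_2$ | step sizes for loads and thresholds |
| $n_s$ | number of grid segments |

### 2.3. Prior Work on Optimizing Learned Bloom Filters

Bruck et al. (2006) and Wang et al. (2015) optimized real-valued hash counts that vary between items. Zhong et al. (2008) obtained ratios $2$ and $2+\epsilon$ for integer counts on a fixed collection of objects. Bercea et al. (2022) pointed out that the real-valued solutions can be negative. Our first correction is an instance of their observation.

Dai & Shrivastava (2020) introduced the architecture studied here. The closest analysis, apart from the source, is that of Vaidya et al. (2021). They derived the KL divergence from the KKT conditions and maximized it on a grid in time $O(rn_s^2)$. They also noted that region-dependent rates can be realized with shared or separate filters. Sato & Matsui (2024) gave faster constructions, with guarantees relative to that grid solution.

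Our tools have known origins. The Jensen step is the usual proof of Gibbs' inequality. The functional in Section 3.3 is the variational form of the divergence of Nguyen et al. (2010), which Lexa (2011) applied to quantizers. We minimize it by a Viterbi-type recursion that appears as rule (8) in Rigaill (2010). The two rounding strategies and the knapsack recursion on the load follow the source. Our contribution is the shorter route through these tools, together with the corrections.

## 3. Optimal Design: the Case of a Single Backup Filter

### 3.1. System Model and Problem Formulation

A *design* consists of thresholds $\tau$ that cut $[0,1)$ into at most $r$ half-open intervals, called regions, together with counts $k_j\in\{0,1,\dots\}$. We also view $k$ as a step function of the score. The problem is
$$\mathbf P:\qquad \mathrm{OPT}\triangleq\min_{\tau,k}\Phi,\qquad \Phi=\sum_jq_j\,\beta(L)^{k_j},\qquad L=\sum_jp_jk_j .$$
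Let $D_{\max}\triangleq\max_\tau D(\tau)$.

We make explicit the regularity that the source uses tacitly. Intervals have positive mass under $P$ and $Q$, and the two optima above are attained. The distribution $Q$ has density at most $M$. The source's derivative estimate needs a density bound for both distributions, whereas we need none for $P$.

As in the source, constants may depend on region masses. We let $p_{\min},q_{\min}>0$ be lower bounds on the region masses of one optimal design and of one maximizer of $D$.

### 3.2. Solving the Inner Optimization Problem

Fix $\tau$ and put
$$\Phi^*(\tau)\triangleq2^{-C-D(\tau)},\qquad k_j^*\triangleq C+D(\tau)-\log(p_j/q_j).$$
These definitions give
$$\sum_jp_jk_j^*=C,\qquad q_j=\Phi^*(\tau)\,p_j\,2^{k_j^*}.\tag{1}$$

#### 3.2.1. Rounding down

The *relaxation* allows all real count vectors of positive load, and the zero vector.

**Theorem 3.1.** *The relaxation has minimum $\Phi^*(\tau)$, attained at $k^*$ with $\beta=1/2$.*

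**Theorem 3.2.** *If $x_j\ge0$ for all $j$ and $\sum_jp_jx_j\le C$, then the counts $\lfloor x_j\rfloor$ give $\Phi\le2\sum_jq_j2^{-x_j}$. In particular, if $k^*\ge0$, rounding $k^*$ down gives $\Phi\le2\Phi^*(\tau)$.*

#### 3.2.2. Randomized rounding

This subsection is needed only for the randomized additive guarantee. For $\gamma\in(0,1)$ and $\phi>0$, put
$$b\triangleq1-2^{-\gamma},\qquad k_j^0\triangleq\gamma C+\frac{k_j^*-C}{\log(1/b)}.$$
The source's randomized strategy rounds each $k_j^0$ to an adjacent integer $\hat k_j$ with mean $k_j^0$. Its analysis bounds the *nominal rate* $\sum_jq_jb^{\hat k_j}$, in which the fraction of set bits is held at its value before rounding. Define
$$A\triangleq\frac{(1-b)\,b^{-1/(1-b)}}{e\ln(1/b)},\qquad \xi\triangleq e^{-(1-\gamma)C}+\frac{A\,b^{\gamma C}}{2^{-C}+\phi}.$$
The source's $\xi(\gamma)$ has an extra factor $1-\max_jp_j$ in the first exponent, and is therefore larger.

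**Theorem 3.3.** *With probability at least $1-\xi$, the vector $\hat k$ has load at most $C$ and nominal rate at most $(2^{-C}+\phi)\,2^{-D(\tau)}$.*

### 3.3. Solving the Outer Optimization Problem

Let $0<\theta\le1$. Cut $[0,1)$ into $n_s=\lceil1/\delta_2\rceil$ equal segments, where
$$\delta_2\le\theta q_{\min}/(2M).$$
A *grid function* is a step function with at most $r$ regions, each a union of segments.

**Lemma 3.4.** *Let $y$ be a step function with at most $r$ regions, each of $Q$-mass at least $q_{\min}$. On each segment, let $\bar y$ be the least value that $y$ takes there. Then $\bar y\le y$, the function $\bar y$ is a grid function, and for every $f\ge0$,*
$$\int f(\bar y)\,dQ\le(1+\theta)\int f(y)\,dQ .$$

The divergence is not a sum over segments, so we work with a functional that is:
$$J(y)\triangleq\int e^{-y}\,dQ+\int y\,dP .$$
Let $Y$ be the set of multiples of $\sqrt\theta$ in $[\ln q_{\min},\,1-\ln p_{\min}]$.

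**Algorithm.** Find a $Y$-valued grid function $\hat y$ that minimizes $J$, and return its thresholds $\hat\tau$.

To do so, let $P_t,Q_t$ be the masses of segment $t$. Let $V_t(i,u)$ be the least cost on the first $t$ segments with at most $i$ regions and last value $u$. Segment $t$ either continues a region or starts one, so
$$V_t(i,u)=Q_te^{-u}+P_tu+\min\Big\{V_{t-1}(i,u),\ \min_{u'\in Y}V_{t-1}(i-1,u')\Big\}.$$
The boundary values are $V_0(i,u)=0$ for $i\ge1$ and $V_t(0,u)=\infty$. The inner minimum is shared by all $u$, so the scan takes $O(rn_s|Y|)$ operations.

**Theorem 3.5.** *The thresholds $\hat\tau$ satisfy $2^{-D(\hat\tau)}\le e^{2\theta}\,2^{-D_{\max}}$. Hence so does any maximizer of $D$ on the grid.*

### 3.4. Solving the Overall Optimization Problem

The rounding-down and randomized strategies are run at either choice of thresholds in Theorem 3.5.

The source's deterministic strategy is a knapsack recursion with fixed thresholds and $\beta=1/2$. We let the recursion choose both. Let $K\ge1$ be an integer bound on the counts of an optimal design; Appendix F gives one. Put $\delta_1\triangleq\theta p_{\min}/(rK)$, and *charge* each region $p_jk_j$ rounded up to a multiple of $\delta_1$.

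**Deterministic strategy.** For each multiple $c$ of $\delta_1$ in $[0,K+r\delta_1]$, minimize $\sum_jq_j\beta(c)^{k_j}$ over grid designs with counts at most $K$ and total charge at most $c$. Return the design with the least value found.

The minimum for a given $c$ is $v(n_s,r,c)$, where
$$v(t,i,w)=\min_{0\le a<t,\ 0\le k\le K}\Big\{Q_{a,t}\,\beta(c)^k+v\big(a,\,i-1,\,w-\delta_1\lceil kP_{a,t}/\delta_1\rceil\big)\Big\}.$$
Here $P_{a,t},Q_{a,t}$ are the total masses of segments $a+1,\dots,t$. We set $v=\infty$ if $i<0$ or $w<0$, and $v(0,i,w)=0$ otherwise. The running time is polynomial in $r$, $K$, $n_s$ and $1/\delta_1$.

**Theorem 3.6 (main theorem).** *Let $0<\epsilon\le1$ and $\theta=\frac12\ln(1+\epsilon/2)$, so that step sizes of order $\epsilon$ suffice. Put $\Phi_*\triangleq2^{-C-D_{\max}}$. Then $\Phi_*\le\mathrm{OPT}$, and the following hold.*

*(a) Whenever rounding down outputs nonnegative counts,*
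$$\Phi\le(2+\epsilon)\,\Phi_*\le(2+\epsilon)\,\mathrm{OPT}.$$

*(b) With probability at least $1-\xi$, the randomized strategy has load at most $C$ and nominal rate at most*
$$(1+\epsilon)\big(\Phi_*+\phi\,2^{-D_{\max}}\big).$$

*(c) The deterministic strategy always outputs a design with*
$$\Phi\le(1+\epsilon/2)\,\mathrm{OPT}.$$

Part (c) gives the ratio $2+\epsilon$ without a sign condition. It also gives $\Phi\le(1+\epsilon)(\mathrm{OPT}+\phi2^{-D_{\max}})$ for every $\phi\ge0$.

## 4. Optimal Design: the Case of Multiple Backup Filters

Now partition the regions into groups $\mathcal G_1,\dots,\mathcal G_g$. Group $i$ has its own filter of $m_i$ bits, where $\sum_im_i=m$. Put
$$L_i=\sum_{j\in\mathcal G_i}p_jk_j,\qquad\beta_i=1-2^{-L_i/C(m_i)},\qquad\Phi_g=\sum_i\sum_{j\in\mathcal G_i}q_j\beta_i^{k_j}.$$
In the relaxation the counts are real, and each group has either positive load or only zero counts.

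**Theorem 4.1.** *Fix any thresholds and any grouping.*

*(a) Every relaxed solution has $\Phi_g\ge\Phi^*(\tau)$, the value attained with one filter.*

*(b) In the large-$m$ convention, equality holds at $k=k^*$ and $m_i=mL_i/C$, provided that these sizes are positive. Then every $\beta_i$ equals $1/2$.*

*(c) For any solution with nonnegative counts, one filter of $m$ bits achieves $\Phi\le\Phi_g$ with nonnegative real counts, and $\Phi\le2\Phi_g$ with nonnegative integer counts.*

The designs of Theorem 3.6(a) and (c) are therefore within a factor $2+\epsilon$ of every design with at most $r$ regions, however many backup filters it uses.

## 5. Conclusion

The analysis rests on two observations. First, the memory bounds the $P$-average of the exponents $x_j$ in the regional rates $2^{-x_j}$, however it is divided among filters. Second, lowering a step function to the grid adds no load and enlarges each region only slightly. The first gives the lower bound and the sufficiency of one filter. The second controls the thresholds, and rounding down costs the remaining factor $2$.

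## References

Anonymous. On optimal learned Bloom filter design. Manuscript submitted to ICML, n.d.

Bercea, I. O., Houen, J. B. T., and Pagh, R. Daisy Bloom filters. arXiv:2205.14894, 2022.

Bloom, B. H. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 13(7):422–426, 1970.

Broder, A. and Mitzenmacher, M. Network applications of Bloom filters: A survey. *Internet Mathematics*, 1(4):485–509, 2004.

Bruck, J., Gao, J., and Jiang, A. Weighted Bloom filter. In *Proc. ISIT*, pp. 2304–2308, 2006.

Dai, Z. and Shrivastava, A. Adaptive learned Bloom filter (Ada-BF). In *Proc. NeurIPS*, 2020.

Kraska, T., Beutel, A., Chi, E. H., Dean, J., and Polyzotis, N. The case for learned index structures. In *Proc. SIGMOD*, pp. 489–504, 2018.

Lexa, M. A. Quantization via empirical divergence maximization. arXiv:1111.1738, 2011.

Mitzenmacher, M. A model for learned Bloom filters and optimizing by sandwiching. In *Proc. NeurIPS*, 2018.

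Nguyen, X., Wainwright, M. J., and Jordan, M. I. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56(11), 2010.

Rigaill, G. A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{max}$ change-points. arXiv:1004.0887, 2010 (revised version).

Sato, A. and Matsui, Y. Fast construction of partitioned learned Bloom filter with theoretical guarantees. arXiv:2410.13278, 2024.

Vaidya, K., Knorr, E., Kraska, T., and Mitzenmacher, M. Partitioned learned Bloom filters. In *Proc. ICLR*, 2021.

Wang, X., Ji, Y., Dang, Z., Zheng, X., and Zhao, B. Improved weighted Bloom filter and space lower bound analysis of algorithms for approximated membership querying. In *Proc. DASFAA*, 2015.

Zhong, M., Lu, P., Shen, K., and Seiferas, J. Optimizing data popularity conscious Bloom filters. In *Proc. PODC*, pp. 355–364, 2008.

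## A. Proof of Lemma 2.1 and Theorem 3.1

The function $\psi(t)=-\ln(1-t)/t=1+t/2+t^2/3+\cdots$ increases on $(0,1)$. We have
$$L\log(1/\beta)=C\,h(\beta),\qquad h(\beta)\triangleq\log\beta\cdot\log(1-\beta).$$
Since $(\ln2)^2h'(\beta)=\psi(1-\beta)-\psi(\beta)$, the function $h$ rises to $h(1/2)=1$ and then falls. Also, $C(m)/m$ equals $\ln2/(n\psi(1/m))$, or is constant in the large-$m$ convention. This proves the lemma.

For the theorem, write $\beta^{k_j}=2^{-x_j}$. The lemma gives $\sum_jp_jx_j\le C$, which also holds when $k=0$. By (1) and Jensen's inequality,
$$\frac{\sum_jq_j2^{-x_j}}{\Phi^*(\tau)}=\sum_jp_j2^{k_j^*-x_j}\ \ge\ 2^{\,C-\sum_jp_jx_j}\ \ge\ 1.\tag{2}$$
At $k=k^*$ the load is $C$, so $\beta=1/2$ and $x=k^*$, and equality holds. ∎

## B. Proof of Theorem 3.2

The rounded load is at most $C$, so $\beta\le1/2$. Since $\lfloor x_j\rfloor\ge0$, we get $\beta^{\lfloor x_j\rfloor}\le2^{-\lfloor x_j\rfloor}\le2\cdot2^{-x_j}$. Multiply by $q_j$ and sum. ∎

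## C. Proof of Theorem 3.3

*Load.* By (1), the mean load is $\gamma C$. Put $t=(1-\gamma)C$ and $S=\sum_jp_j(\hat k_j-\lfloor k_j^0\rfloor)\in[0,1]$, and let $\mu=\mathbb ES$. The load exceeds $C$ exactly when $S>\mu+t$. This is impossible if $\mu+t\ge1$. Otherwise Markov's inequality bounds its probability by $\mu/(\mu+t)\le1-t\le e^{-t}$.

*Rate.* Let $f$ be the fractional part of $k_j^0$, and put $w=1/(1-b)-f>0$. Since $wb^w\le1/(e\ln(1/b))$,
$$\mathbb E\,b^{\hat k_j-k_j^0}=b^{-f}\big(1-(1-b)f\big)=(1-b)\,b^{-1/(1-b)}\,wb^w\le A .$$
By (1), $q_jb^{k_j^0}=p_jb^{\gamma C}2^{-D(\tau)}$. The nominal rate therefore has mean at most $Ab^{\gamma C}2^{-D(\tau)}$. By Markov's inequality, it exceeds the stated bound with probability at most $Ab^{\gamma C}/(2^{-C}+\phi)$. The two failure bounds sum to $\xi$. ∎

## D. Proof of Lemma 3.4

Assign each segment to a region of least value among those that meet it. Region $j$ receives all the segments inside it and at most one more at each end. These form an interval, possibly empty, on which $\bar y=y_j$. Its $Q$-mass is at most $q_j+2M\delta_2\le(1+\theta)q_j$. Multiply by $f(y_j)$ and sum. ∎

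## E. Proof of Theorem 3.5

For a step function $y$ with thresholds $\tau$, write $y_j=\ln(q_j/p_j)+z_j$. Then
$$J(y)=\sum_jp_j\big(e^{-z_j}+z_j\big)-D(\tau)\ln2\ \ge\ 1-D(\tau)\ln2.\tag{3}$$
Take the maximizer of $D$ fixed in Section 3.1, and choose $y_j\in Y$ with $0\le z_j<\sqrt\theta$. Then $e^{-z_j}+z_j\le1+z_j^2\le1+\theta$, and $\int e^{-y}dQ=\sum_jp_je^{-z_j}\le1$. Inequality (3), the minimality of $\hat y$ and Lemma 3.4 give
$$1-D(\hat\tau)\ln2\le J(\hat y)\le J(\bar y)\le J(y)+\theta\le1+2\theta-D_{\max}\ln2 .$$
Exponentiating proves the claim. ∎

## F. Proof of Theorem 3.6

Theorem 3.1 gives $\Phi_*\le\mathrm{OPT}$. Since $e^{2\theta}=1+\epsilon/2$, substituting Theorem 3.5 into Theorems 3.2 and 3.3 gives (a) and (b).

For (c), a design of charge at most $c$ has load at most $c$. The FPR of the output is therefore at most the value computed for it.

Let $k$ be the optimal design fixed in Section 3.1, with load $L$. Using one hash function everywhere shows $\mathrm{OPT}\le\beta(1)<1$. Hence $k\ne0$ and $p_{\min}\le L\le K$. The grid design $\bar k$ of Lemma 3.4 has total charge
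$$c\le L+r\delta_1\le(1+\theta/K)L .$$
Since $\beta$ is increasing and concave with $\beta(0)=0$, it follows that $\beta(c)\le(1+\theta/K)\beta(L)$. So the value found is at most
$$\int\beta(c)^{\bar k}\,dQ\le e^\theta\int\beta(L)^{\bar k}\,dQ\le e^\theta(1+\theta)\,\mathrm{OPT}\le(1+\epsilon/2)\,\mathrm{OPT}.\qquad∎$$

*A choice of $K$.* If $\kappa$ is the largest count of $k$, Bernoulli's inequality gives $2^{-1/C}\le1-\mathrm{OPT}\le\kappa\,2^{-p_{\min}\kappa/C}$. We may thus take $K$ to be the largest integer with $K2^{(1-p_{\min}K)/C}\ge1$.

## G. Proof of Theorem 4.1

Write $\beta_i^{k_j}=2^{-x_j}$ for $j\in\mathcal G_i$, so that $\Phi_g=\sum_jq_j2^{-x_j}$. Applying Lemma 2.1 to each filter gives
$$\sum_jp_jx_j\le\sum_iC(m_i)\le\sum_i\frac{m_i}{m}\,C=C .$$
Now (2) gives (a). In (b) we have $C(m_i)=L_i$, so $\beta_i=1/2$ and $x=k^*$. In (c) we have $x\ge0$. One filter with counts $x$ has $\beta\le1/2$ and hence $\Phi\le\Phi_g$, and Theorem 3.2 covers the counts $\lfloor x_j\rfloor$. ∎

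## H. Counterexamples to the Printed Statement

These examples are not used in the proofs above. All have $r=2$. In H.1 and H.3, both densities are constant on each half of $[0,1)$, so the log-sum inequality shows that the threshold $1/2$ maximizes $D$.

**H.1. Negative counts.** Give the halves masses $p=(1/2,1/2)$ and $q=(1-a,a)$. As $a\to0$,
$$k_2^*=C-\tfrac12\log\frac{1-a}{a}\to-\infty,\qquad\Phi_*\to0 .$$
Every design has exponents $x\ge0$ with $\int x\,dP\le C$, so $x$ averages at most $2C$ on the left half. By convexity, $\mathrm{OPT}\ge(1-a)2^{-2C}$. Thus $\mathrm{OPT}/\Phi_*$ is unbounded. Without the sign condition, there need be no filter with $\Phi\le(2+\epsilon)\Phi_*$.

**H.2. The threshold scan.** After each segment, Algorithm 1 of the source retains only the best partitions for each number of regions. A new region can begin only at the segment being read.

Let $P$ be uniform. Let $Q$ have constant density on each third, with masses $(2/3,\,1/3-a,\,a)$ and $0<a<1/6$. Take $n_s$ divisible by $3$. Call the increase in the KL sum of a prefix caused by a cut its *gain*.

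No cut has positive gain on prefixes within the first third. On prefixes ending in $(1/3,2/3]$, the cut at $1/3$ is uniquely best, by the log-sum inequality. On longer prefixes its gain is bounded below by a positive constant, because $dQ/dP$ equals $2$ on its left and is below $1$ on its right. Its only competitor at each step cuts off one segment and gains $O(\delta_2)$.

For all small $\delta_2$, the scan therefore returns the threshold $1/3$, where $D=1/3$. The divergence at the threshold $2/3$ tends to infinity as $a\to0$. Taking $C$ large, Theorems 3.1 and 3.2 show that the resulting approximation ratio is unbounded.

**H.3. The additive bound.** Give the halves masses $p=(0.9,0.1)$ and $q_j\propto p_j2^{\kappa_j}$, where $\kappa=(1/2,\,10C-9/2)$. Since $\sum_jp_j\kappa_j=C$, we have $k^*=\kappa$. Consider any nonnegative integer counts at the threshold $1/2$, and apply (2).

- If $k_1=0$, then $\Phi/\Phi_*\ge0.9\sqrt2>1.27$.
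- If $k_1\ge1$ and $\beta\le2^{-17/18}$, then $x_1-k_1^*\ge4/9$. The bound $\sum_jp_jx_j\le C$ forces $k_2^*-x_2\ge4$, so $\Phi/\Phi_*\ge1.6$.
- If $\beta>2^{-17/18}$, then $\Phi/\Phi_*\ge2^{C(1-h(2^{-17/18}))}$, which tends to infinity with $C$.

Hence $\Phi>1.27\,\Phi_*$ for large $C$.

Now take $\gamma=1-C^{-2/3}$ and $\phi=0.2\cdot2^{-C}$. We have $b^{\gamma C}=2^{-Ch(b)}$, and $1-h(b)=O(C^{-4/3})$ because $h'(1/2)=0$. So the source's $\xi(\gamma)$ tends to $2/(1.2\,e\ln2)<0.89$, and these parameters are admissible for $\epsilon\le0.05$. The additive bound against $\Phi_*$ would then give $\Phi\le1.2(1+\epsilon)\Phi_*\le1.26\,\Phi_*$. No integer counts at the divergence-maximizing threshold achieve this.
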